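\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator{\softmax}{softmax}

\title{Contracted Features Without Contracted MDPs:\\
A Short Regret Proof for Policy Optimization\\
in Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Optimization (PO) can attain $\sqrt K$ regret over $K$ episodes of a linear Markov Decision Process (MDP) with no exploratory warm-up. \citet{CR24} proved this for their algorithm CFPO, both for adversarial losses with full information and for stochastic losses with bandit feedback. Their proof passes through auxiliary contracted MDPs, a value difference lemma, self-normalized concentration, and a nested induction. We give a short proof for the same algorithm with the same parameters that uses none of these. The only result it quotes is Hoeffding's lemma, and each term of the resulting bound is smaller than its original counterpart. The proof also shows that a different contraction factor removes the bound's additive lower-order term.
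\end{abstract}

\section{Introduction}

Policy Optimization (PO) algorithms learn by applying a mirror descent step in every state to an estimate of the current policy's Q-function. In a linear Markov Decision Process (MDP), these estimates face two competing demands. They must stay bounded, and their running sum, which determines the policy, must have few parameters. Clipping meets the first demand and breaks the second.

\citet{Sherman24} met both using a reward-free warm-up. \citet{CR24} then dispensed with the warm-up by shrinking each feature vector according to its uncertainty. Over $K$ episodes with horizon $H$ and dimension $d$, their Contracted Features Policy Optimization (CFPO) has regret $\widetilde O(\sqrt{H^4d^3K}+\sqrt{H^5dK})$. The algorithm is simple, but its analysis draws on more than twenty lemmas.

In this paper, we prove their theorem directly. Three observations account for most of the savings.
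\begin{enumerate}
\item True Q-values are nonnegative, and the contraction is constant within an epoch. Optimism therefore follows from a pointwise recursion, with no auxiliary MDP and no value difference lemma.
\item Within an epoch, an average of Q-estimates has the same form as a single estimate. Rounding its parameters together with a test direction reduces all estimation errors to one scalar tail bound. One induction over the horizon then applies this bound to the algorithm.
\item The inequality $\det(I+B)\ge 1+\operatorname{tr}B$, applied to a whole epoch, bounds the bonuses that the algorithm actually uses. They never have to be compared with bonuses that are updated every episode.
\end{enumerate}

\subsection{Related work}

\paragraph{Policy optimization in tabular MDPs.}
The reduction from regret in an MDP to one experts problem per state is due to \citet{EvenDar09}, and to \citet{Neu10} in the episodic case. \citet{Shani20} treated unknown transitions using the extended value difference lemma on which the original analysis of CFPO is built.

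\paragraph{Policy optimization in linear MDPs.}
For adversarial losses with full information, \citet{Zhong23} obtained $K^{3/4}$ regret and \citet{Sherman24} obtained $\sqrt K$. Our closest predecessor is \citet{CR24}. The algorithm is theirs, as are the insights that contraction is optimistic, keeps the estimates bounded, and has a cost quadratic in the uncertainty. They trace the contraction to \citet{Zanette20}. \citet{Moulin25} adapt it to discounted problems through optimistically augmented MDPs, and \citet{YuBaeLee26,YuWeiLee26} adapt it to constrained MDPs. These works extend the original approach, and we know of no shorter proof of the original theorem. \citet{Liu26} reach $\sqrt K$ regret under the harder adversarial bandit feedback, with a different algorithm and larger powers of $d$ and $H$.

\paragraph{Concentration and potential arguments.}
Discretizing a value class together with its bonus matrix comes from \citet{Jin20}, and \citet{Sherman24} did so for softmax policies of unclipped estimates. Treating the regression direction by a union bound is a standard least-squares technique \citep[see, e.g.,][]{Russo13}. Determinant-doubling epochs come from \citet{Abbasi11}, and determinant--trace bounds for batches of data are used, for example, by \citet{Agarwal20}. We claim none of these devices as new, and we prove what we need of them.

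\section{Problem setup}\label{sec:setup}

The model is that of \citet{CR24}.

\paragraph{Episodic linear MDP.}
The state space $\X$ and action space $\A$ are finite, the horizon is $H$, and each episode starts at $x_1$. The learner knows a feature map $\phi:\X\times\A\to\RR^d$. At step $h$ of episode $k$, the transitions and mean losses are
\[
P_h(x'\mid x,a)=\phi(x,a)^\top\psi_h(x'),
\qquad
\ell_h^k(x,a)=\phi(x,a)^\top\theta_h^k\in[0,1].
\]
We assume $\norm{\phi(x,a)}\le1$, $\norm{\theta_h^k}\le\sqrt d$, and $\norm{\sum_x|\psi_h(x)|}\le\sqrt d$, where the absolute value is entrywise. For $V:\X\to\RR$, put $\psi_hV=\sum_x\psi_h(x)V(x)$ and $P_hV=\phi^\top\psi_hV$. Then $\norm{\psi_hV}\le\sqrt d\,\norm V_\infty$.

\paragraph{Policy and value.}
For a Markov policy $\pi$, write $\ip{\pi_h}{Q}(x)=\sum_a\pi_h(a\mid x)Q(x,a)$, and let $\EE_\pi$ be the expectation over a trajectory $(x_h,a_h)_{h\in[H]}$ of $\pi$. Its value functions lie in $[0,H]$ and satisfy
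\[
V_{H+1}^{k,\pi}=0,\qquad
Q_h^{k,\pi}=\ell_h^k+P_hV_{h+1}^{k,\pi},\qquad
V_h^{k,\pi}=\ip{\pi_h}{Q_h^{k,\pi}}.
\]

\paragraph{Interaction protocol and regret.}
In episode $k$ the learner plays $\pi^k$ and sees its trajectory $(x_h^k,a_h^k)_h$. A flag $\kappa$ distinguishes the two settings.
\begin{itemize}
\item \emph{Adversarial losses, full information} ($\kappa=0$). An adaptive adversary picks the vectors $\theta_h^k$, which are revealed after the episode.
\item \emph{Stochastic losses, bandit feedback} ($\kappa=1$). Here $\theta_h^k=\theta_h$ for all $k$. The learner sees losses $\tilde\ell_h^k\in[0,1]$ whose mean, given the earlier episodes and $(x_h^k,a_h^k)$, is $\ell_h^k(x_h^k,a_h^k)$.
\end{itemize}
With $\pi^\star$ a best Markov policy in hindsight,
\[
\regret=\sum_{k\in[K]}\bigl(V_1^{k,\pi^k}-V_1^{k,\pi^\star}\bigr)(x_1).
\]

\paragraph{Notation.}
We write $\phi_h^k=\phi(x_h^k,a_h^k)$, $\norm v_\Lambda^2=v^\top\Lambda v$, and $f^+=\max\{f,0\}$. Matrices carry the operator norm, and inequalities between functions are pointwise. The policy $\softmax(q)$ plays $a$ in state $x$ with probability proportional to $e^{q(x,a)}$. Finally, $\delta\in(0,1)$ and $L=\log(10K^5H/\delta)$.

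\section{The role of nonnegative losses}\label{sec:role}

We first explain why contracted MDPs can be avoided. Let $T=\ell+P\hat V$ be the exact backup of a value estimate $\hat V$, and suppose that least squares returns $\hat T$ with $|\hat T-T|\le b$. CFPO uses the estimate $\hat Q=\rho\,(\hat T-b)$ for a factor $\rho\in[0,1]$, so
\[
\rho\,(T-2b)\le\hat Q\le\rho\,T.
\]
The usual proof of optimism feeds the inequality $\hat Q\le T$ into a value difference lemma. That inequality can fail here, because $T$ can be negative. \citet{CR24} respond by building an MDP in which $\rho T$ is the exact backup, and then relating its values to the true ones.

Instead, we compare $\hat Q$ with a true Q-function $Q^\pi=\ell+PV^\pi$. Since $Q^\pi\ge0$, we have $Q^\pi\ge\rho Q^\pi$, and hence
\[
\hat Q-Q^\pi\le\rho\,P(\hat V-V^\pi).
\]
The operator $\rho P$ is fixed throughout an epoch, so this can be summed over the epoch's episodes. A nonnegative constant that bounds the summed difference at step $h+1$ then bounds the right-hand side as well. Nothing else about $\rho P$ is needed.

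\section{Algorithm and main result}\label{sec:algo}

Algorithm~\ref{alg:cfpo} restates CFPO. We keep the original parameters:
\begin{equation}\label{eq:params}
\beta=2\sqrt{2d\log(6KH/\delta)}+28Hd\sqrt L,\qquad
\beta_w=4\beta\log K,\qquad
\eta=\sqrt{\frac{3dH\log(2K)\log|\A|}{4H^2K}}.
\end{equation}
Note that $28Hd\sqrt L\le\beta\le31Hd\sqrt L$. Epoch $e\in[E]$ begins at episode $k_e$, and $K_e$ is its set of episodes.

\begin{algorithm}[ht]
\caption{CFPO \citep{CR24}}\label{alg:cfpo}
\begin{algorithmic}[1]
\STATE $e\gets0$.
\FOR{$k=1,\dots,K$}
\STATE $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$ for all $h$.
\IF{$k=1$, or $\det\Lambda_h^k\ge2\det\Lambda_h^{k_e}$ for some $h$}
\STATE $e\gets e+1$, $k_e\gets k$, and $\pi^k\gets$ the uniform policy.
\STATE\label{line:contract} $\bar\phi_h=\phi\cdot\sigma\bigl(-\beta_w\norm\phi_{(\Lambda_h^{k_e})^{-1}}+\log K\bigr)$ for all $h$, where $\sigma(z)=1/(1+\exp(-z))$.
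\ENDIF
\STATE Play $\pi^k$, receive the feedback, and set $\hat V_{H+1}^k=0$.
\FOR{$h=H,\dots,1$}
\STATE $\hat\theta_h^k=\theta_h^k$ if $\kappa=0$, and $\hat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\tilde\ell_h^\tau$ if $\kappa=1$.
\STATE $w_h^k=\hat\theta_h^k+(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\hat V_{h+1}^k(x_{h+1}^\tau)$.
\STATE $\hat Q_h^k=\bar\phi_h^\top w_h^k-\beta\norm{\bar\phi_h}_{(\Lambda_h^{k_e})^{-1}}$ and $\hat V_h^k=\ip{\pi_h^k}{\hat Q_h^k}$.
\STATE $\pi_h^{k+1}(a\mid x)\propto\pi_h^k(a\mid x)\exp(-\eta\hat Q_h^k(x,a))$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In either setting, Algorithm~\ref{alg:cfpo} with the parameters \eqref{eq:params} satisfies, with probability at least $1-\delta$,
\[
\regret\le
90\sqrt{H^4d^3K\log(2K)L}
+3\sqrt{H^5dK\log(2K)\log|\A|}
+128H^2d\beta^2\log(2K).
\]
\end{theorem}

The explicit bound of \citet[Theorem~9]{CR24} has the same first two terms, with constants $264$ and $8$. Its third term is $64H^2d\max\{\beta_w^2,\log|\A|\}\log(12K/\delta)$, which exceeds ours for every $K\ge2$. Their Theorem~1 suppresses that term, which is polylogarithmic in $K$, and reads
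\[
\regret=O\Bigl(\sqrt{H^4d^3K\log(K)\log(KH/\delta)}+\sqrt{H^5dK\log(K)\log|\A|}\Bigr).
\]
Thus Theorem~\ref{thm:main} gives both forms of their result. As a by-product, changing one line of the algorithm leaves no term to suppress.

\begin{theorem}\label{thm:rational}
Replace the sigmoid factor in line~\ref{line:contract} by $H/(H+2\beta\norm\phi_{(\Lambda_h^{k_e})^{-1}})$. Then, in either setting and for every $K$, with probability at least $1-\delta$,
\[
\regret\le180\sqrt{H^4d^3K\log(2K)L}+3\sqrt{H^5dK\log(2K)\log|\A|}.
\]
\end{theorem}

\paragraph{Discussion.}
Like the original proof, ours uses a discretization, the regret of exponential weights, and a determinant potential. The table shows what becomes of the other ingredients.

\begin{center}\small
\begin{tabular}{@{}p{0.54\linewidth}p{0.41\linewidth}@{}}
\toprule
\citet{CR24} & This paper\\
\midrule
Contracted MDPs, their comparison lemma, and the extended value difference lemma
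& Two pointwise recursions (Lemmas~\ref{lem:optimism}, \ref{lem:cost})\\[3pt]
Self-normalized bounds for losses and for dynamics, and a Bernstein-type inequality
& One scalar tail bound (Lemma~\ref{lem:tail})\\[3pt]
An induction over episodes around an induction over steps
& One induction over steps (Lemma~\ref{lem:backup})\\[3pt]
Lipschitz bounds for three function classes and for the matrix square root
& One rounding of parameters (Appendix~\ref{app:good})\\[3pt]
The elliptical potential lemma and a determinant-ratio comparison of norms
& $\det(I+B)\ge1+\operatorname{tr}B$ (Lemma~\ref{lem:epochs})\\[3pt]
A second-derivative bound on the sigmoid
& A split at $b=1/8$ (Lemma~\ref{lem:rho})\\
\bottomrule
\end{tabular}
\end{center}

\section{Analysis}\label{sec:analysis}

The regret is at most $KH$, and it is zero if $|\A|=1$. If $K\le\beta^2$, then $KH\le H\beta\sqrt K$ is below the first term of Theorem~\ref{thm:main}. If $\eta\ge1$, then $KH\le\eta KH$ is below the second. We may therefore assume that
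\begin{equation}\label{eq:regime}
K\ge\beta^2\ge784H^2d^2
\qquad\text{and}\qquad
0<\eta\le1.
\end{equation}

\subsection{The contraction factor}

For $b\ge0$, define
\[
\rho(b)=\frac1{1+K^{4b-1}},
\qquad
g(b)=2b\rho(b)+H\bigl(1-\rho(b)\bigr).
\]
For $k\in K_e$, define the following functions of $(x,a)$: the bonus $b_h^k=\beta\norm\phi_{(\Lambda_h^{k_e})^{-1}}$, the factor $\rho_h^k=\rho(b_h^k)$, and the cost $g_h^k=g(b_h^k)$. They are determined before episode $k$ and do not change within an epoch. Since $\beta_w=4\beta\log K$, the sigmoid in line~\ref{line:contract} equals $\rho_h^k$, and so
\begin{equation}\label{eq:Q}
\hat Q_h^k=\rho_h^k\,\bigl(\phi^\top w_h^k-b_h^k\bigr).
\end{equation}

\begin{lemma}\label{lem:rho}
For all $b\ge0$:
\textup{(a)} $|\rho'(b)|\le\log K$;
\textup{(b)} $2b\rho(b)\le1$, and hence $0\le g(b)\le2H$;
\textup{(c)} $g(b)\le2b+64Hb^2+H/\sqrt K$.
\end{lemma}

\begin{proof}
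(a) We have $|\rho'|=4\rho(1-\rho)\log K$. (b) We have $1/\rho(b)\ge\exp(4b-1)\ge4b$. (c) If $b\le1/8$, then $1-\rho(b)\le K^{4b-1}\le1/\sqrt K$. Otherwise $1-\rho(b)\le1\le64b^2$.
\end{proof}

\subsection{Regret bound}

We split the regret at the algorithm's own value estimates:
\[
\regret=
\underbrace{\sum_{k\in[K]}\bigl(V_1^{k,\pi^k}-\hat V_1^k\bigr)(x_1)}_{(i)\text{: cost of optimism}}
+
\underbrace{\sum_{e\in[E]}\sum_{k\in K_e}\bigl(\hat V_1^k-V_1^{k,\pi^\star}\bigr)(x_1)}_{(ii)\text{: optimism}}.
\]

\paragraph{Good event.}
For $M\in\RR^{d\times d}$ and $w\in\RR^d$, let $q_{M,w}=\rho(\norm{M\phi})\,(\phi^\top w-\norm{M\phi})$. Let $\V$ be the deterministic class of all functions
\begin{equation}\label{eq:class}
\begin{gathered}
V=\ip{\softmax(-\eta t\,q_{M,u})}{q_{M,w}},\qquad\text{where}\\
t\in\{0,\dots,K-1\},\qquad
\norm M,\norm u,\norm w\le K,\qquad
\norm{q_{M,w}}_\infty\le H.
\end{gathered}
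\end{equation}
These functions are bounded by $H$, and zero parameters give $V=0$. The regression noise of $V$ is
\[
\xi_h^\tau(V)=V(x_{h+1}^\tau)-P_hV(x_h^\tau,a_h^\tau)+\kappa\bigl(\tilde\ell_h^\tau-\ell_h^\tau(x_h^\tau,a_h^\tau)\bigr).
\]
Consider the events
\begin{align*}
\Ev_1&=\Bigl\{\forall k\in[K],\,h\in[H],\,V\in\V:\
\Bigl\lVert\sum_{\tau<k}\phi_h^\tau\xi_h^\tau(V)\Bigr\rVert_{(\Lambda_h^k)^{-1}}\le\beta/2\Bigr\},\\
\Ev_2&=\Bigl\{\sum_k\EE_{\pi^k}\Bigl[\sum_hg_h^k(x_h,a_h)\Bigr]\le\sum_{k,h}g_h^k(x_h^k,a_h^k)+H^2\sqrt{2KL}\Bigr\}.
\end{align*}

\begin{lemma}[Good event]\label{lem:good}
$\Pr[\Ev_1\cap\Ev_2]\ge1-\delta$.
\end{lemma}

The proof is a union bound over a grid and is given in Appendix~\ref{app:good}. The rest of the argument is deterministic, so it does not matter that the losses and $\pi^\star$ may depend on the history.

\begin{lemma}[Two-sided backup]\label{lem:backup}
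Let $T_h^k=\ell_h^k+P_h\hat V_{h+1}^k$. On $\Ev_1$, for all $k$ and $h$, we have $|\hat Q_h^k|\le H$ and
\begin{equation}\label{eq:backup}
\rho_h^k\,(T_h^k-2b_h^k)\le\hat Q_h^k\le\rho_h^k\,T_h^k.
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction on $h$, for all episodes at once. The hypothesis is that $\hat V_{h+1}^k\in\V$ and $|\hat V_{h+1}^k|\le H-h$ for every $k$. It holds at $h=H$.

Fix $k\in K_e$, and put $V=\hat V_{h+1}^k$ and $w^\circ=\theta_h^k+\psi_hV$, so that $T_h^k=\phi^\top w^\circ$. In both settings, the definition of $w_h^k$ gives
\[
\Lambda_h^k(w_h^k-w^\circ)=\sum_{\tau<k}\phi_h^\tau\xi_h^\tau(V)-(\kappa\theta_h^k+\psi_hV).
\]
Both $w^\circ$ and $\kappa\theta_h^k+\psi_hV$ have norm at most $2H\sqrt d\le\beta/2$. Since $\Lambda_h^k\succeq I$, the event $\Ev_1$ yields $\norm{w_h^k-w^\circ}_{\Lambda_h^k}\le\beta$, and in particular $\norm{w_h^k}\le2\beta\le K$. By Cauchy--Schwarz and $\Lambda_h^k\succeq\Lambda_h^{k_e}$, we get $|\phi^\top w_h^k-T_h^k|\le b_h^k$. Together with \eqref{eq:Q}, this proves \eqref{eq:backup}. Now $-(H-h)\le T_h^k\le H-h+1$ and $2b_h^k\rho_h^k\le1$, so $|\hat Q_h^k|\le H-h+1$. The same bound holds for $|\hat V_h^k|$.

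It remains to check that $\hat V_h^k\in\V$. Take $M=\beta(\Lambda_h^{k_e})^{-1/2}$, so that $\norm M\le K$ and $\hat Q_h^j=q_{M,w_h^j}$ for all $j\in K_e$. Let $t=k-k_e$, and let $u$ be the average of $w_h^{k_e},\dots,w_h^{k-1}$, or $0$ if $t=0$. The previous paragraph applies to every episode, so $\norm u\le K$. As $q_{M,w}$ is affine in $w$, we have $\sum_{j=k_e}^{k-1}\hat Q_h^j=t\,q_{M,u}$. Hence $\pi_h^k=\softmax(-\eta t\,q_{M,u})$, and $\hat V_h^k$ has the form \eqref{eq:class} with $w=w_h^k$.
\end{proof}

\paragraph{Optimism and its cost.}
The upper bound in \eqref{eq:backup} controls term $(ii)$, and the lower bound controls term $(i)$.

\begin{lemma}[Optimism]\label{lem:optimism}
Let $R_e=\eta^{-1}\log|\A|+\eta H^2|K_e|/2$. On $\Ev_1$, for every epoch $e$ and every policy $\pi$,
\[
\sum_{k\in K_e}\bigl(\hat V_1^k-V_1^{k,\pi}\bigr)\le HR_e.
\]
\end{lemma}

\begin{proof}
Let $D_h=\sum_{k\in K_e}(\hat V_h^k-V_h^{k,\pi})$. By \eqref{eq:backup} and $Q_h^{k,\pi}\ge0$,
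\[
\hat Q_h^k-Q_h^{k,\pi}\le\rho_h^k\,(T_h^k-Q_h^{k,\pi})=\rho_h^{k_e}P_h\bigl(\hat V_{h+1}^k-V_{h+1}^{k,\pi}\bigr).
\]
During the epoch, each state runs exponential weights from a uniform start on losses in $[-H,H]$. Its regret is at most $R_e$ (Lemma~\ref{lem:hedge}), so
\[
D_h\le R_e+\Bigl\langle\pi_h,\sum_{k\in K_e}\bigl(\hat Q_h^k-Q_h^{k,\pi}\bigr)\Bigr\rangle
\le R_e+\ip{\pi_h}{\rho_h^{k_e}P_hD_{h+1}}.
\]
Since $D_{H+1}=0$ and $0\le\rho_h^{k_e}\le1$, this gives $D_h\le(H-h+1)R_e$.
\end{proof}

\begin{lemma}[Cost of optimism]\label{lem:cost}
On $\Ev_1$, for every $k$,
\[
\bigl(V_1^{k,\pi^k}-\hat V_1^k\bigr)(x_1)\le\EE_{\pi^k}\Bigl[\sum_hg_h^k(x_h,a_h)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\Delta_h=V_h^{k,\pi^k}-\hat V_h^k$. By \eqref{eq:backup} and $Q_h^{k,\pi^k}\le H$,
\[
Q_h^{k,\pi^k}-\hat Q_h^k
\le(1-\rho_h^k)Q_h^{k,\pi^k}+\rho_h^k\,(2b_h^k+P_h\Delta_{h+1})
\le g_h^k+P_h\Delta_{h+1}^+.
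\]
The right-hand side is nonnegative, so $\Delta_h^+\le\ip{\pi_h^k}{g_h^k+P_h\Delta_{h+1}^+}$. Iterate this from $h=1$, ending at $\Delta_{H+1}=0$.
\end{proof}

\paragraph{Epoch schedule.}
The epoch rule bounds both the number of restarts and the bonuses collected.

\begin{lemma}\label{lem:epochs}
We have $E\le\frac32dH\log(2K)$, and $\sum_kb_h^k(x_h^k,a_h^k)^2\le2\beta^2d\log(2K)$ for every $h$.
\end{lemma}

\begin{proof}
Each new epoch at least doubles $\prod_h\det\Lambda_h^{k_e}$, and $I\preceq\Lambda_h^k\preceq kI$. Hence $2^{E-1}\le K^{dH}$, which gives the first claim.

For $B\succeq0$, expanding the product of eigenvalues shows that $\det(I+B)\ge1+\operatorname{tr}B$. Taking $I+B=(\Lambda_h^{k_e})^{-1/2}\Lambda_h^k(\Lambda_h^{k_e})^{-1/2}$, we obtain, for $k_e\le k\le K+1$,
\[
1+\sum_{\tau=k_e}^{k-1}\norm{\phi_h^\tau}_{(\Lambda_h^{k_e})^{-1}}^2\le\frac{\det\Lambda_h^k}{\det\Lambda_h^{k_e}}.
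\]
Let $S_e=\sum_{\tau\in K_e}\norm{\phi_h^\tau}_{(\Lambda_h^{k_e})^{-1}}^2$. When $k$ is the last episode of the epoch, the ratio is below $2$. That episode adds at most $1$ to the sum, so $S_e\le2$, and therefore $S_e\le2\log(1+S_e)$. Now take $k=k_{e+1}$, with $k_{E+1}=K+1$, and telescope to get $\sum_eS_e\le2\log\det\Lambda_h^{K+1}\le2d\log(2K)$. Multiplying by $\beta^2$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\Ev_1\cap\Ev_2$. We apply Lemma~\ref{lem:cost} and $\Ev_2$, and then Lemma~\ref{lem:rho}(c), Lemma~\ref{lem:epochs} and Cauchy--Schwarz:
\begin{align*}
(i)&\le\sum_{k,h}g_h^k(x_h^k,a_h^k)+H^2\sqrt{2KL}\\
&\le2\beta H\sqrt{2dK\log(2K)}+128H^2d\beta^2\log(2K)+H^2\sqrt K+H^2\sqrt{2KL}\\
&\le90\sqrt{H^4d^3K\log(2K)L}+128H^2d\beta^2\log(2K).
\end{align*}
The last step uses $\beta\le31Hd\sqrt L$ and $\log(2K)\ge7$. Next, Lemma~\ref{lem:epochs} and \eqref{eq:params} give $E\log|\A|\le2\eta^2H^2K$. By Lemma~\ref{lem:optimism},
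\[
(ii)\le\frac{HE\log|\A|}{\eta}+\frac{\eta H^3K}{2}\le\frac52\eta H^3K\le3\sqrt{H^5dK\log(2K)\log|\A|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
The reduction to \eqref{eq:regime} did not use the third term, and \eqref{eq:Q} now holds with $\rho(b)=H/(H+2b)$. Beyond $0\le\rho\le1$, the proof used $\rho$ only through Lemma~\ref{lem:rho}. For the new factor,
\[
|\rho'|\le2/H\le\log K
\qquad\text{and}\qquad
0\le g(b)=\frac{4Hb}{H+2b}\le\min\{4b,2H\}.
\]
The inequality $2b\rho(b)\le1$ is lost, but its only other use was to bound $\hat Q_h^k$ from below in Lemma~\ref{lem:backup}. There, change the inductive bound to $-H\le\hat V_{h+1}^k\le H-h$. Then $T_h^k\ge-H$, and \eqref{eq:backup} gives $\hat Q_h^k\ge-\rho_h^k(H+2b_h^k)=-H$, which closes the induction. Term $(ii)$ is bounded as before, and
\[
(i)\le4\beta H\sqrt{2dK\log(2K)}+H^2\sqrt{2KL}\le180\sqrt{H^4d^3K\log(2K)L}.\qedhere
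\]
\end{proof}

\appendix

\section{Proof of the good event}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For $\Ev_2$, the variable $y_k=\sum_hg_h^k(x_h^k,a_h^k)$ lies in $[0,2H^2]$. Given the earlier episodes, its mean is $\EE_{\pi^k}[\sum_hg_h^k(x_h,a_h)]$. Lemma~\ref{lem:tail} with $c_k=-1$, $s=K$, $B=H^2$ and $\gamma=L$ shows that $\Ev_2$ fails with probability at most $\exp(-L)\le\delta/2$.

For $\Ev_1$, call $\omega=(t,M,u,w,z)$ \emph{admissible} if $(t,M,u,w)$ satisfies the constraints in \eqref{eq:class} and $z\in\RR^d$ has $\norm z\le1$. Let $V_\omega$ be the corresponding function in \eqref{eq:class}. For given $k$ and $h$, put
\[
X(\omega)=\sum_{\tau<k}(z^\top\phi_h^\tau)\,\xi_h^\tau(V_\omega),
\qquad
Y(\omega)=\sum_{\tau<k}(z^\top\phi_h^\tau)^2.
\]

\emph{Rounding.}
The $d^2+3d\le4d^2$ coordinates of $(M,u,w,z)$ lie in $[-K,K]$. Cut this interval into $2K^8\le K^9$ pieces of length $K^{-7}$. For each $t$ and each resulting cell, choose one admissible tuple if there is one. This gives a deterministic set of at most $K^{36d^2+1}$ representatives. By \eqref{eq:regime}, replacing an admissible tuple by its representative has the following effects, at every state and action.
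\begin{enumerate}
\item Each of $\norm{M\phi}$, $\phi^\top u$, $\phi^\top w$ and $\phi^\top z$ moves by at most $dK^{-7}\le K^{-6}$.
\item Each of $q_{M,u}$ and $q_{M,w}$ moves by at most $(2K\log K+2)K^{-6}\le K^{-4}$. Indeed, the factor $\rho$ is at most $1$ and is $(\log K)$-Lipschitz, and the other factor is at most $2K$ in absolute value.
\item Since $\eta t\le K$, the argument of the softmax moves by at most $K^{-3}$. Each action thus keeps at least a fraction $\exp(-2K^{-3})\ge1-2K^{-3}$ of its probability, and the distribution moves by at most $4K^{-3}$ in $\ell_1$-norm.
\item Hence $V_\omega$ moves by at most $4HK^{-3}+K^{-4}\le K^{-2}$, and $\xi_h^\tau(V_\omega)$ by at most $2K^{-2}$.
\end{enumerate}
As $|z^\top\phi_h^\tau|\le1$ and $|\xi_h^\tau(V_\omega)|\le3H$, each summand of $X$ or $Y$ moves by at most $2K^{-2}+3HK^{-6}\le1/K$. So $X$ and $Y$ each move by at most $1$.

\emph{Union bound.}
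Fix $k$, $h$ and a representative $\omega$. Let $\F_\tau$ be generated by the episodes before $\tau$ and the pair $(x_h^\tau,a_h^\tau)$. The variable $y_\tau=V_\omega(x_{h+1}^\tau)+\kappa\tilde\ell_h^\tau$ lies in $[-2H,2H]$, and $\xi_h^\tau(V_\omega)=y_\tau-\EE[y_\tau\mid\F_\tau]$. Lemma~\ref{lem:tail} with $c_\tau=z^\top\phi_h^\tau$, $s=2$, $B=2H$ and $\gamma=9d^2L$ gives
\[
\Pr\bigl[X(\omega)>12Hd\sqrt L\ \text{ and }\ Y(\omega)\le2\bigr]\le\exp(-9d^2L)\le\frac{\delta}{10HK^{45d^2}}.
\]
There are at most $HK^{36d^2+2}$ triples $(k,h,\omega)$, so with probability at least $1-\delta/2$ none of these events occurs.

In that case, take any $k$, $h$, $V\in\V$, and any $z$ with $\norm z_{\Lambda_h^k}\le1$. Let $\omega$ consist of $z$ and parameters for $V$. Since $\norm z^2+Y(\omega)=\norm z_{\Lambda_h^k}^2\le1$, the tuple $\omega$ is admissible and its representative has $Y\le2$. Therefore
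\[
z^\top\sum_{\tau<k}\phi_h^\tau\xi_h^\tau(V)=X(\omega)\le12Hd\sqrt L+1\le\beta/2.
\]
Taking the supremum over $z$ gives $\Ev_1$.
\end{proof}

\section{Technical tools}\label{app:tools}

Both tools are classical consequences of Hoeffding's lemma \citep{Hoeffding63}: if a random variable $y$ takes values in an interval of length $2B$, then
\begin{equation}\label{eq:hoeffding}
\log\EE\exp\bigl(\lambda(y-\EE y)\bigr)\le\lambda^2B^2/2
\qquad\text{for all }\lambda\in\RR.
\end{equation}

\subsection{Online mirror descent}

This is the usual bound for exponential weights \citep[Theorem~2.2]{CBL06}.

\begin{lemma}\label{lem:hedge}
Let $\eta>0$, $q_1,\dots,q_n\in[-H,H]^{\A}$, and $p_j=\softmax(-\eta\sum_{i<j}q_i)$. For every distribution $p$ on $\A$,
\[
\sum_{j\le n}\ip{p_j-p}{q_j}\le\eta^{-1}\log|\A|+\eta H^2n/2.
\]
\end{lemma}

\begin{proof}
Let $Z_j=\sum_a\exp(-\eta\sum_{i<j}q_i(a))$. Applying \eqref{eq:hoeffding} to $q_j(a)$ with $a\sim p_j$ gives $\log(Z_{j+1}/Z_j)\le-\eta\ip{p_j}{q_j}+\eta^2H^2/2$. Sum over $j$, and use $Z_1=|\A|$ and $\log Z_{n+1}\ge-\eta\min_a\sum_jq_j(a)\ge-\eta\sum_j\ip p{q_j}$.
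\end{proof}

\subsection{Concentration bound}

This is the Azuma--Hoeffding inequality with predictable weights.

\begin{lemma}\label{lem:tail}
Let $(\F_\tau)$ be a filtration. Suppose that $c_\tau\in[-1,1]$ is $\F_\tau$-measurable, and that $y_\tau$ is $\F_{\tau+1}$-measurable with values in a fixed interval of length $2B>0$. For every $n$ and all $s,\gamma>0$,
\[
\Pr\Bigl[\sum_{\tau\le n}c_\tau\bigl(y_\tau-\EE[y_\tau\mid\F_\tau]\bigr)>B\sqrt{2s\gamma}
\ \text{ and }\ \sum_{\tau\le n}c_\tau^2\le s\Bigr]\le\exp(-\gamma).
\]
\end{lemma}

\begin{proof}
Call the two sums $X$ and $Y$, and let $\lambda=\sqrt{2\gamma/s}/B$. Applying \eqref{eq:hoeffding} conditionally for $\tau=n,\dots,1$ gives $\EE\exp(\lambda X-\lambda^2B^2Y/2)\le1$. On the stated event the exponent exceeds $2\gamma-\gamma=\gamma$, so Markov's inequality proves the claim.
\end{proof}

\end{document}
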